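# Can Envy Check the Clauses?

Claude

*Autonomous unpublished manuscript*

### A Short NP-Completeness Proof for Envy-proof Nash Equilibria in Two-Player Games

**Abstract.** A Nash equilibrium protects against players who want a higher payoff, but not against players who want a larger lead over their rival. Yu (2017) called a profile *envy-proof* if it resists the second kind of player. Yu proved that the existence of an envy-proof Nash equilibrium is NP-complete to decide in two-player normal-form games, including symmetric ones. We give a shorter, self-contained proof. The reduction starts from SATISFIABILITY and uses two kinds of actions and three payoff values. Envy-proofness forces each player's support to meet every clause, and the Nash condition forbids contradictory literals. No default equilibrium is needed, and the Nash equilibria of the game never have to be classified.

## 1 Introduction

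A player who measures herself against a rival may make a move that earns her nothing, provided it hurts the rival. An equilibrium of self-interested players can therefore break down once they become envious. Yu [9] proposed the following notion of stability against such moves.

**Definition 1.1 (Envy-proof Profile [9]).** A mixed profile $\mathbf x=(\mathbf x_0,\mathbf x_1)$ of a two-player game $G=(\{u_0,u_1\},\{A_0,A_1\})$ is *envy-proof* if, for each $b\in\{0,1\}$ and each $a\in A_b$,

$$u_b(a:\mathbf x_{\bar b})-u_b(\mathbf x)\ \le\ u_{\bar b}(a:\mathbf x_{\bar b})-u_{\bar b}(\mathbf x).\tag{1}$$

Here $\bar b=1-b$, and $(a:\mathbf x_{\bar b})$ is the profile obtained when player $b$ switches to $a$.

| | $+z$ | $-z$ | $(z)$ | $(z\vee -z)$ |
|---|---|---|---|---|
| $+z$ | 1,1 | 0,0 | 3,1 | 3,1 |
| $-z$ | 0,0 | 1,1 | 0,1 | 3,1 |
| $(z)$ | 1,3 | 1,0 | 1,1 | 1,1 |
| $(z\vee -z)$ | 1,3 | 1,3 | 1,1 | 1,1 |

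*Figure 1: A game on the literals and clauses of $(z)\wedge(z\vee -z)$.*

Figure 1 shows how the two kinds of stability can share the work of checking a formula. The profile $(-z,-z)$ is a consistent assignment that violates a clause. It is a Nash equilibrium but is not envy-proof: a player who switches to the violated clause $(z)$ keeps her payoff and wipes out her rival's. If both players instead mix uniformly over $\pm z$, they cover every clause but are inconsistent. This profile is envy-proof but is not a Nash equilibrium. The satisfying assignment $(+z,+z)$ passes both tests.

We extend this example to all formulas and obtain a short proof of Yu's NP-completeness theorem [9, Theorem 3]. Section 2 compares the argument with earlier ones, and Section 3 fixes notation. Section 4 rewrites envy-proofness for symmetric games. Section 5 states and proves the theorem.

## 2 Related Works and Discussion

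### 2.1 Nash Equilibria with Extra Properties

Gilboa and Zemel [4] and Conitzer and Sandholm [1] proved NP-hardness for many questions about the existence of equilibria with a prescribed property. McLennan and Tourky [7] used imitation games to simplify and refine the results of [4]. These works predate envy-proofness.

**The original proof.** To our knowledge, the only earlier proof of the theorem is that of [9, Section 7.1], which adapts the game of [1]. There the Nash condition checks the whole formula. Since some Nash equilibrium exists even when the formula is unsatisfiable, the game contains a default action that supplies one.

The proof then determines all Nash equilibria. It excludes variable and clause actions by a welfare comparison, excludes mixtures with the default action, and shows that each of the $n$ variables receives probability exactly $1/n$. It then checks consistency and the clauses. Envy-proofness serves only to discard the default equilibrium.

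**What changes here.** We let envy-proofness check the clauses. In a symmetric game it amounts to linear inequalities on each strategy separately, and summing some of them shows that clauses are never played. The Nash condition is then needed for a single deviation. The default action, the welfare comparison and the computation of equilibrium probabilities all disappear, and the utility function has five cases instead of twelve. The original analysis also matches envy-proof equilibria one-to-one with satisfying assignments. The theorem does not require this, and our game does not provide it.

**What is borrowed.** Several ingredients come from [1], through [9]: literals and clauses as actions, a penalty for opposite literals that a safe deviation exposes, and the uniform distribution over a satisfying assignment. Our tautological clauses correspond to the variable actions of those papers.

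### 2.2 Relative Payoffs

Yu observed that envy-proofness is the Nash condition for the zero-sum game of payoff differences [9, Section 4 and Lemma 2]. For symmetric games, this *relative payoff game* also appears in evolutionary game theory; see Duersch, Oechssler and Schipper [3]. Lemma 1 below combines that observation with the classical fact that a symmetric zero-sum game has value zero [8]. We include its proof.

## 3 Definition

**Definition 3.1 (Game).** A two-player game $G=(\{u_0,u_1\},\{A_0,A_1\})$ consists of finite action sets $A_0,A_1$ and utility functions $u_0,u_1:A_0\times A_1\to\mathbb Q$, given as tables. It is *symmetric* if $A_0=A_1=A$ and, for some function $u$, we have $u_0(a,a')=u(a,a')$ and $u_1(a,a')=u(a',a)$.

A *strategy* is a probability distribution over a player's actions, and its *support* is the set of actions of positive probability. A *profile* is a pair of strategies, played independently. Functions of actions extend to strategies by taking expectations.

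**Definition 3.2 (Nash Equilibrium).** A profile $\mathbf x$ is a *Nash equilibrium* if $u_b(a:\mathbf x_{\bar b})\le u_b(\mathbf x)$ for each $b$ and each $a\in A_b$.

We use two outside results. Satisfiability of formulas in conjunctive normal form (CNF) is NP-complete [2, 5]. Feasibility of a system of rational linear inequalities is decidable in polynomial time [6].

## 4 Warm-up for Symmetric Games

In a symmetric game, the *lead* of action $a$ over action $a'$ is

$$d(a,a')=u(a,a')-u(a',a).$$

For all strategies $\mathbf x,\mathbf y$ we have $d(\mathbf x,\mathbf y)=-d(\mathbf y,\mathbf x)$, and in particular $d(\mathbf x,\mathbf x)=0$.

**Lemma 1.** *A profile $(\mathbf x,\mathbf y)$ of a symmetric two-player game is envy-proof if and only if*

$$d(a,\mathbf y)\le0\quad\text{and}\quad d(a,\mathbf x)\le0\qquad\text{for all }a\in A.\tag{2}$$

*Proof.* After rearranging, (1) reads

$$d(a,\mathbf y)\le d(\mathbf x,\mathbf y)\quad\text{and}\quad d(a,\mathbf x)\le d(\mathbf y,\mathbf x)\qquad\text{for all }a\in A.\tag{3}$$

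So it suffices to show that each of (2) and (3) forces $d(\mathbf x,\mathbf y)=d(\mathbf y,\mathbf x)=0$. These two numbers sum to zero. Averaging (2) over $a\sim\mathbf x$ and $a\sim\mathbf y$, respectively, shows that both are at most $0$. Averaging (3) over $a\sim\mathbf y$ and $a\sim\mathbf x$, respectively, shows that both are at least $0$. ∎

## 5 On Envy-proof Nash

**Theorem 1 (Yu [9, Theorem 3]).** *Deciding whether a two-player game has an envy-proof Nash equilibrium is NP-complete, and it remains NP-complete when restricted to symmetric games.*

The reduction makes every clause a safe action with a constant payoff. The clause that a player picks then matters only to her rival, who is paid well for a literal in that clause and gets nothing for any other literal. An envious player will therefore look for a clause that her rival misses.

### 5.1 Proof of Theorem 1

**Membership in NP.** We use the standard method of guessing supports. A profile is an envy-proof Nash equilibrium exactly when, for each $b$, every action in the support of $\mathbf x_b$ maximizes both $u_b$ and $u_b-u_{\bar b}$ against $\mathbf x_{\bar b}$. So guess sets $S_b\subseteq A_b$, and ask for distributions $\mathbf x_b$ on $S_b$ such that

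$$w(s:\mathbf x_{\bar b})\ge w(a:\mathbf x_{\bar b})\qquad\text{for all } b\in\{0,1\},\ s\in S_b,\ a\in A_b,\ w\in\{u_b,\ u_b-u_{\bar b}\}.$$

This is a linear system of polynomial size. It is feasible for some guess if and only if an envy-proof Nash equilibrium exists.

**NP-hardness.** Let $\phi$ be a CNF formula with $n\ge1$ variables and no empty clause; other instances are trivial. Add the clause $(z\vee -z)$ for every variable $z$, which does not affect satisfiability. Let $L$ be the set of $2n$ literals and $C$ the set of clauses, each viewed as a subset of $L$. Put $N=2n+1$.

The symmetric game $G(\phi)$ has action set $A=L\cup C$. For $\ell,\ell'\in L$, $c\in C$ and $a\in A$, define

$$u(c,a)=1,\qquad
u(\ell,\ell')=\begin{cases}1,&\ell'\ne-\ell,\\0,&\ell'=-\ell,\end{cases}\qquad
u(\ell,c)=\begin{cases}N,&\ell\in c,\\0,&\ell\notin c.\end{cases}$$

Figure 1 is the case $\phi=(z)$. The lead $d$ is zero between two literals and between two clauses, and

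$$d(\ell,c)=-d(c,\ell)=\begin{cases}N-1,&\ell\in c,\\-1,&\ell\notin c.\end{cases}$$

The game can be built in polynomial time, so the next claim completes the proof.

**Claim 1.** *The formula $\phi$ is satisfiable if and only if $G(\phi)$ has an envy-proof Nash equilibrium.*

*Proof.* Let $T$ be the set of the $n$ true literals of a satisfying assignment, and let $\mu$ be uniform on $T$. Then $u(\mu,\mu)=1$, and no action earns more than $1$ against a literal. Hence $(\mu,\mu)$ is a Nash equilibrium. It is envy-proof by Lemma 1, because $d(\ell,\mu)=0$ for every literal $\ell$ and $d(c,\mu)=1-N|c\cap T|/n<0$ for every clause $c$.

Conversely, let $(\mathbf x,\mathbf y)$ be an envy-proof Nash equilibrium with supports $X$ and $Y$. By Lemma 1 it satisfies (2).

1. *Only literals are played.* Summing (2) over all literals gives
$$0\ \ge\ \sum_{\ell\in L}d(\ell,\mathbf x)\ =\ \sum_{c\in C}\bigl(N|c|-2n\bigr)\Pr[\mathbf x=c].$$
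Every coefficient $N|c|-2n$ is positive, so $X\subseteq L$. Likewise $Y\subseteq L$.

2. *Both supports meet every clause.* If $X$ contained no literal of a clause $c$, then $d(c,\mathbf x)=1$, contrary to (2). The same holds for $Y$.

3. *No literal of $X$ has its negation in $Y$.* Otherwise $u(\mathbf x,\mathbf y)<1$, and switching to any clause would be profitable.

For each variable $z$, step 2 shows that $Y$ contains a literal of $(z\vee -z)$, and step 3 shows that the opposite literal is not in $X$. Thus $X$ contains no pair of opposite literals, and some assignment makes all literals of $X$ true. By step 2, this assignment satisfies $\phi$. ∎

## References

[1] V. Conitzer and T. Sandholm. New complexity results about Nash equilibria. *Games and Economic Behavior* 63(2):621–641, 2008. Earlier version: arXiv:cs/0205074.

[2] S. A. Cook. The complexity of theorem-proving procedures. In *Proceedings of STOC*, 151–158, 1971.

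[3] P. Duersch, J. Oechssler and B. C. Schipper. Pure saddle points and symmetric relative payoff games. Discussion Paper 500, Department of Economics, University of Heidelberg, 2010.

[4] I. Gilboa and E. Zemel. Nash and correlated equilibria: Some complexity considerations. *Games and Economic Behavior* 1(1):80–93, 1989.

[5] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 85–103. Plenum, 1972.

[6] L. G. Khachiyan. A polynomial algorithm in linear programming. *Soviet Mathematics Doklady* 20:191–194, 1979.

[7] A. McLennan and R. Tourky. Simple complexity from imitation games. *Games and Economic Behavior* 68(2):683–688, 2010.

[8] J. von Neumann and O. Morgenstern. *Theory of Games and Economic Behavior*. Princeton University Press, 1944.

[9] C.-H. Yu. Does Nash envy immunity? arXiv:1703.03262, 2017.
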